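# Properly Learning DNF with Boolean Similarity Queries Needs Polynomial Arity, Assuming Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A boolean similarity query of arity $k$ asks whether $k$ examples satisfy a common term of the target DNF. Yang, Blum and Carbonell showed that queries of unbounded arity make DNF properly learnable in polynomial time under arbitrary distributions. We study how far the arity can be lowered.

Assuming the randomized Gap Exponential Time Hypothesis, it must remain polynomial in the number $n$ of variables. There is a constant $c>0$ such that, for every large constant $t$, learning $t$-term DNF with a DNF hypothesis takes time $n^{\Omega(t/\log t)}$, even with queries of arity $n^{c/\log t}$. This is nearly tight, since time $n^{O(t)}$ suffices with no queries. The bound holds for weak learning, and it survives if the learner may flip $n^{c/\log t}$ bits of each example it submits.

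On the positive side, arity $\tilde O(n^{1/3})$ suffices to learn any DNF in polynomial time with a DNF hypothesis. For unrestricted hypotheses, we give reductions in both directions between learning DNF with small arity and learning conjunctions with one-sided noise.

**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Learning DNF, Similarity Queries, Proper Learning, Lower Bounds

## 1. INTRODUCTION

Suppose a software company wants readable rules that predict which machine configurations will crash. Each bug is triggered by a combination of settings, and one configuration may trigger several bugs, so the concept is a DNF formula. An engineer who examines a batch of crash reports may be able to say whether a single bug is present in all of them. The effort grows with the size of the batch. How large must the batches be before these answers help?

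Yang, Blum and Carbonell [YBC13] introduced such queries and treated the two extremes. Under arbitrary distributions, batches of two leave DNF as hard to learn as it is without queries. Batches of unlimited size give an efficient proper learner, but that learner may submit a large part of its sample as a single query. They also obtain a proper learner from pairs, provided it can construct points arbitrarily far from the data.

One would like to keep these positive results while using small batches of nearly natural examples. There is a reason to expect that this is possible. If the target has $t$ terms and a batch has no common term, then some $t$ of its members already have no common term. So queries of arity $t$ determine the answers to all larger queries.

We show that, under standard complexity assumptions, an efficient proper learner cannot exploit this fact. Even for targets with very few terms, it needs batches of polynomial size. The informative small batches are too rare to be found.

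### 1.1 Model

The target is a formula $f=T_1\vee\dots\vee T_t$ over $\{0,1\}^n$. The learner knows $n$ and a bound $t$ on the number of terms. It draws labeled examples from an unknown, arbitrary distribution $D$. With probability at least $2/3$, it must output a hypothesis $h$ with $\Pr_D[h\ne f]\le\epsilon$. It is *efficient* if it runs in time $\mathrm{poly}(n,t,1/\epsilon)$. It is *proper* if $h$ is a DNF. Unless we say otherwise, only the running time limits the size of $h$.

A *boolean query of arity $k$* names at most $k$ previously drawn examples. The answer is 1 if some $T_i$ accepts all of them, and 0 otherwise. A *numerical query* returns the number of such terms.

Our main lower bounds allow more. A *$k$-local query* names between 1 and $k$ previously drawn examples, called its *sources*, and flips at most $k$ bits in each. It is then evaluated on the resulting points. With one source, this is a local membership query in the sense of [AFK13]. Our algorithms never flip bits.

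Call a 3-CNF *$\xi$-far* if every assignment violates at least a $\xi$ fraction of its clauses. We use two hypotheses, both for bounded-error randomized algorithms.

- **ETH** [IPZ01]: satisfiability of 3-CNFs with $N$ clauses cannot be decided in time $2^{o(N)}$.
- **Gap-ETH** [Din16, MR17]: for some $\xi,\lambda>0$, satisfiable 3-CNFs with $m$ clauses cannot be distinguished from $\xi$-far ones in time $O(2^{\lambda m})$.

Logarithms are base 2.

### 1.2 Related Work

The closest work is [YBC13]. Its Theorems 5.1 and A.1 are the two proper learners described above. Its Theorem 2.1 proves hardness for pairs, with unrestricted hypotheses, by concatenating independent examples. That argument needs about $t^{k-1}$ blocks to handle arity $k$, so it stops at logarithmic arity. We know of no published lower bound beyond that range.

Without similarity queries, hardness of proper learning goes back to [PV88]. Unless NP = RP, DNF cannot be efficiently learned by DNF [ABF+08], even with membership queries [Fel09]. Under the same assumption, 2-term DNF cannot be weakly learned with a constant number of terms [KS08]. Assuming local pseudorandom generators, $\omega(1)$-term DNF is hard for all hypotheses [DV21]. These reductions do not simulate a similarity oracle, whose answers depend on the hidden terms.

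Finding a conjunction that rejects all negative examples and few positive ones is the Red-Blue Set Cover problem [CDKM00]. It has an $\tilde O(n^{1/3})$-approximation [CMV23]. For agnostic learning of conjunctions, [ABS10] obtain ratio $O(n^{1/3+\gamma})$ in polynomial time for every fixed $\gamma>0$, and [DKR25] give tradeoffs between ratio and time.

Our reduction borrows several ingredients:

- the passage from projection games to covering problems, as in the hardness of Red-Blue Set Cover [CDKM00];
- repetition with unordered questions [Din16, MR17];
- independent blocks [YBC13];
- duplication of variables to defeat local queries [BDS20].

We combine them into a distribution with many interchangeable terms, each accepting nearly every positive example. The target is a small random selection of these terms, and the learner's queries almost never reveal anything about the selection.

### 1.3 Our Results

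Our main result is Theorem 2.1. Under Gap-ETH, properly learning $t$-term DNF takes time $n^{\Omega(t/\log t)}$ even with $n^{c/\log t}$-local boolean queries. Hence every efficient proper learner needs arity $n^{\Omega(1)}$ for infinitely many $n$. Neither of the two general proper learners of [YBC13] can be made $n^{o(1)}$-local, and combining their powers does not help.

Weaker assumptions give slightly smaller bounds. ETH rules out arity $n^{c/\log\log\log n}$. If NP has no randomized quasipolynomial-time algorithms, arity $2^{(\log n)^{1-\gamma}}$ is ruled out. Both bounds use $o(\log n)$ terms. Such targets *are* properly learnable from exact numerical queries on pairs [YBC13, Corollary 4.6], so that result has no boolean analogue even at these arities.

When the hypothesis must also have a constant number of terms, we find the exact threshold. For $t$-term DNF, arity $t$ suffices, and arity $t-1$ does not unless NP = RP (Theorem 2.7).

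On the positive side, arity $\tilde O(n^{1/3})$ suffices for efficient proper learning (Theorem 3.3). So under Gap-ETH the arity required is $n^{\Theta(1)}$. We do not determine the exponent.

These lower bounds concern DNF hypotheses. For unrestricted hypotheses, Theorem 4.2 shows that arity $n^a$ suffices for every $a>0$ if and only if conjunctions can be weakly learned with one-sided noise $n^{-b}$ for every $b>0$.

## 2. HARDNESS RESULTS

**THEOREM 2.1.** *The following hold under arbitrary distributions, even for monotone read-once targets.*

*(a) Assume Gap-ETH. There is $c>0$ such that, for every sufficiently large constant $t$, no algorithm running in time $n^{ct/\log t}$ properly learns $t$-term DNF to error $\frac12-n^{-c/\log t}$ using $n^{c/\log t}$-local boolean queries.*

*(b) Assume ETH. There is $c>0$ such that no polynomial-time algorithm properly learns $\lceil\log\log n\rceil$-term DNF to error $1/4$ using $n^{c/\log\log\log n}$-local boolean queries.*

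*(c) Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. For every $\gamma\in(0,1)$, no polynomial-time algorithm properly learns $\lceil(\log n)^\gamma\rceil$-term DNF to error $1/4$ using $2^{(\log n)^{1-\gamma}}$-local boolean queries.*

All three parts follow from one reduction. We first recall the problem it starts from.

### 2.1 A useful starting point: Projection games

A *projection game* $G$ is a bipartite multigraph on question sets $U$ and $V$, without isolated vertices. Its edges have positive rational weights $\mu(e)$ summing to 1. We write $\mu(u)$ and $\mu(v)$ for the marginals. Each question has a nonempty answer set, $A_u$ or $B_v$, and each edge $e=(u,v)$ has a map $\pi_e:A_u\to B_v$.

A labeling $(a_u),(b_v)$ satisfies $e$ if $\pi_e(a_u)=b_v$. The *value* $\mathrm{val}(G)$ is the largest weight satisfied by a labeling. The *size* of $G$ is the length of its explicit description.

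In the clause-variable game of a 3-CNF, one prover receives a random clause and returns a satisfying assignment to it. The other receives a random variable of that clause and returns a bit. They win if they agree. We use Raz's theorem [Raz98] in the following form. For every $\xi>0$ there is $c_0\in(0,1]$ such that, for every $\xi$-far formula and every $r$, the provers win $r$ independent parallel rounds with probability at most $2^{-c_0r}$.

The next lemma is known in essence [Din16, MR17]. We include the proof to fix the parameters.

**LEMMA 2.2.** *There is a constant $K$ with the following property. Given a 3-CNF $\varphi$ with $m$ clauses and an integer $1\le r\le m$, put $L=(2m/r)^{Kr}$. In time $\mathrm{poly}(L)$ we can either detect that $\varphi$ is unsatisfiable or build a projection game of size at most $L$. Its value is 1 if $\varphi$ is satisfiable, and at most $2^{-c_0r}$ if $\varphi$ is $\xi$-far.*

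PROOF. An edge is a multiset of $r$ pairs, each consisting of a clause and one of its three positions. Its weight is the probability that $r$ independent uniform pairs form this multiset. Its endpoints are the set $u$ of its clauses and the set $v$ of its variables.

Let $A_u$ consist of the assignments to the variables of $u$ that satisfy all its clauses. If some $A_u$ is empty, then $\varphi$ is unsatisfiable. Let $B_v$ consist of all assignments to $v$, and let $\pi_e$ be restriction.

A satisfying assignment of $\varphi$ gives value 1. Conversely, any labeling is a strategy for the repeated game, in which the provers ignore order and multiplicity. Its winning probability equals the weight it satisfies, so Raz's theorem bounds the value.

There are at most $\binom{3m+r}{r}\le(4em/r)^r$ edges, each described by $8^r\mathrm{poly}(m)$ bits. Since $2m/r\ge2$ and $m\le(2m/r)^r$, the size bound follows. □

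### 2.2 The hard distribution

Fix a game $G$ of size at most $L$ and an integer $k\ge8$. Put
$$Z=3k^3,\qquad \eta=\frac1{3k^2}.$$
There is a variable $x_{z,u,a,j}$ for each block $z\in[Z]$, question $u\in U$, answer $a\in A_u$ and index $j\in\{0,\dots,k\}$. This makes at most $6k^4L$ variables. To reach any larger $n$, add variables that are 0 in every example.

Generate two points as follows.

1. Independently *mark* each triple $(z,v,b)$, where $z\in[Z]$, $v\in V$ and $b\in B_v$, with probability $\eta\mu(v)$.
2. Set $x^+_{z,u,a,j}=0$ if $(z,v,\pi_e(a))$ is marked for some edge $e=(u,v)$. Otherwise set it to 1.
3. Independently draw $u^*\in U$ with probability $\mu(u^*)$. Obtain $x^-$ from $x^+$ by setting $x_{z,u^*,a,j}=0$ for all $z,a,j$.

A draw from $D$ runs this experiment afresh. With equal probability, it returns $x^+$ with *nominal label* 1 or $x^-$ with nominal label 0. Sampling takes time $\mathrm{poly}(n,L)$ and needs no labeling of $G$. We ignore the exponentially small error from simulating rational probabilities with fair coins.

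If some labeling $(a_u),(b_v)$ satisfies every edge, define
$$T_z=\bigwedge_{u\in U}\ \bigwedge_{j=0}^{k}x_{z,u,a_u,j}\qquad(z\in[Z]).$$
These terms are monotone and have disjoint sets of variables. Call a point *typical* if it falsifies at most $2k$ of them.

**LEMMA 2.3.** *Suppose $\mathrm{val}(G)=1$.*

*(i) The point $x^+$ falsifies each $T_z$ with probability at most $\eta$. It is typical with probability at least $1-e^{-k/3}$.*

*(ii) No point within Hamming distance $k$ of $x^-$ satisfies any $T_z$.*

*(iii) If all sources of a $k$-local query are typical, then all but at most $Z/k$ of the terms $T_z$ accept every point of the query.*

PROOF. (i) We have $\pi_e(a_u)=b_v$ on every edge. So $T_z$ fails only if some triple $(z,v,b_v)$ is marked, which has probability at most $\sum_v\eta\mu(v)=\eta$. The blocks are independent, and the expected number of failures is at most $Z\eta=k$. The Chernoff bound gives the second claim.

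(ii) The point $x^-$ falsifies the $k+1$ literals of $T_z$ that belong to $u^*$.

(iii) Each flipped bit affects at most one term. So each query point falsifies at most $3k$ terms, and together the points falsify at most $3k^2=Z/k$. □

When the value is small, no DNF of moderate size predicts the nominal label.

**LEMMA 2.4.** *If $\mathrm{val}(G)\le k^{-5}$, then every DNF $h$ with $s$ terms disagrees with the nominal label with probability at least*
$$\frac12-\frac1{2k}-\frac s2e^{-k/3}.$$

PROOF. For a term $C$ of $h$, let $U(C)$ be the set of questions $u$ such that some variable $x_{z,u,a,j}$ occurs unnegated in $C$. Put $\beta=\sum_{u\in U(C)}\mu(u)$. Call $C$ *broad* if $\beta\ge1/k$.

We first show that a broad term rarely accepts $x^+$. For each $u\in U(C)$, fix one such variable and let $a_u$ be its answer. For $v\in V$, define
$$S_v=\{\pi_e(a_u): e=(u,v),\ u\in U(C)\},\qquad \Lambda=\sum_v\mu(v)|S_v|.$$

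Label each $u\in U(C)$ by $a_u$. Label each $v$ with $S_v\neq\emptyset$ by a uniform element of $S_v$, and label the other questions arbitrarily. Let $E'$ be the set of edges $e=(u,v)$ with $u\in U(C)$. The expected satisfied weight is at least $\sum_{e\in E'}\mu(e)/|S_v|$. By Cauchy–Schwarz,
$$\beta^2\le\Big(\sum_{e\in E'}\mu(e)|S_v|\Big)\Big(\sum_{e\in E'}\frac{\mu(e)}{|S_v|}\Big)\le\Lambda\cdot\mathrm{val}(G).$$
So $\Lambda\ge k^3$ when $C$ is broad.

For each $v$ and each $b\in S_v$, there is a block $z$ such that marking $(z,v,b)$ falsifies $C$. Different pairs $(v,b)$ give different triples, which are marked independently. Hence a broad term satisfies
$$\Pr[C(x^+)=1]\le\prod_v(1-\eta\mu(v))^{|S_v|}\le e^{-\eta\Lambda}\le e^{-k/3}.$$

Next, condition on a point $x^+$ that is accepted by a term $C$ which is not broad. Passing to $x^-$ only changes ones to zeros, so the negated literals of $C$ stay true. Its unnegated literals stay true unless $u^*\in U(C)$, which has probability less than $1/k$. Therefore
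$$\Pr[h(x^+)=1\text{ and }h(x^-)=0]\le \frac1k+se^{-k/3}.$$
Outside this event, $h$ gets at least one of the two nominal labels wrong. Each point is returned with probability $1/2$, and the lemma follows. □

### 2.3 Simulating the oracle

**LEMMA 2.5.** *Let $k\ge8$, $1\le t\le k$, $n\ge6k^4L$, and*
$$R\le\tfrac1{100}\min\{k^t,\ e^{k/3}/k\}.\tag{1}$$
*Suppose an algorithm $\mathcal A$ properly learns monotone read-once $t$-term DNF on $n$ variables to error $\frac12-\frac2k$, using at most $R$ steps and $k$-local boolean queries. Then, for games of size at most $L$, value 1 can be distinguished from value at most $k^{-5}$ in randomized time $\mathrm{poly}(n,R)$.*

PROOF. Run $\mathcal A$ on draws from $D$ with their nominal labels. Answer a query with 1 exactly when all its sources have nominal label 1. Reject if $\mathcal A$ exceeds its resource bounds or fails to output a DNF.

Otherwise let $h$ be its output. Using $O(k^2)$ fresh draws, estimate the nominal error of $h$ to within $1/(5k)$, with confidence $0.99$. Accept if the estimate is at most $\frac12-\frac5{4k}$.

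Suppose $\mathrm{val}(G)\le k^{-5}$. The output has at most $R$ terms. By Lemma 2.4 and (1), its nominal error is at least $\frac12-\frac1k$. So we accept with probability at most $0.01$.

Now suppose $\mathrm{val}(G)=1$. For the analysis only, draw a uniform $t$-element set $J\subseteq[Z]$ and put
$$f_J=\bigvee_{z\in J}T_z.$$
The simulated run, including all of its adaptive queries, is independent of $J$. We claim that, with probability at least $0.98$, every label and answer in the run is correct for $f_J$.

By Lemma 2.3(ii), every label or answer equal to 0 is correct. By Lemma 2.3(i), all examples with nominal label 1 are typical, except with probability $Re^{-k/3}\le0.01$. Fix a run in which they are all typical, and regard each label as the answer to a one-point query.

By Lemma 2.3(iii), an answer equal to 1 is wrong only if $J$ lies inside a certain set of at most $Z/k$ blocks. That set is determined by the run, so this has probability at most $k^{-t}$. There are at most $R$ labels and answers in all, and $Rk^{-t}\le0.01$. This proves the claim.

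When all labels and answers are correct, the simulated run coincides with the true run on target $f_J$ that uses the same examples and coins. For every $J$, the true run succeeds with probability at least $2/3$. So with probability at least $2/3-0.02$, the output $h$ has error at most $\frac12-\frac2k$ against $f_J$.

By Lemma 2.3, $f_J$ differs from the nominal label with probability at most $\eta\le\frac1{2k}$. The nominal error of such an $h$ is therefore at most $\frac12-\frac3{2k}$, and we accept with probability more than $0.6$. A constant number of repetitions gives bounded error. □

PROOF OF THEOREM 2.1. We are given a 3-CNF with $m$ clauses that is either satisfiable or $\xi$-far, for a constant $\xi$. We may assume $m$ is large. Apply Lemma 2.2 with a value $r$ chosen below, and set
$$k=\lfloor2^{c_0r/5}\rfloor,\qquad n=\lceil(2m/r)^{(K+4)r}\rceil.$$
Then $n\ge6k^4L$, and the game has value 1 or at most $k^{-5}$. For large $r$,
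$$\log k=\Theta(r),\qquad\log n=\Theta\big(r\log(2m/r)\big),\tag{2}$$
with constants depending only on $\xi$. In each case below $k\ge\max\{8,t\}$ for large $m$, and we check the other hypotheses of Lemma 2.5.

(a) Take $r=\lceil m/t^2\rceil$. By (2), $\log n=\Theta(r\log t)$. So there is $c>0$, independent of $t$, with $n^{c/\log t}\le\sqrt k$.

A learner with the stated bounds then makes $k$-local queries. Its error is at most $\frac12-k^{-1/2}\le\frac12-\frac2k$. Its running time is at most $R=k^{t/2}$, which satisfies (1) for large $m$.

Both $R$ and $n$ are $2^{O(m/t)}$. So Lemma 2.5 decides the gap problem in time $2^{O(m/t)}$, where the hidden constant does not depend on $t$. For large $t$, this contradicts Gap-ETH.

(b) Dinur's PCP [Din07] maps a 3-CNF with $N$ clauses, in polynomial time, to one with $m\le N(\log N)^{O(1)}$ clauses. It preserves satisfiability and maps unsatisfiable formulas to $\xi$-far ones. By repeating all clauses equally often, we may assume $m\ge N$.

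Take $r=\lceil N/\log N\rceil$. By (2),
$$\log n=\Theta\Big(\frac{N\log\log N}{\log N}\Big)=o(N),\qquad \log k=\Theta\Big(\frac{\log n}{\log\log\log n}\Big).$$
So the queries are $k$-local if $c$ is small enough. With $t=\lceil\log\log n\rceil$, both $k^t$ and $e^{k/3}/k$ are $n^{\omega(1)}$. Thus every polynomial $R$ satisfies (1), and satisfiability is decided in time $\mathrm{poly}(n)=2^{o(N)}$.

(c) By the same PCP, the gap problem is NP-hard. Take $r=\lceil(\log m)^{2/\gamma}\rceil$. Then $\log n=\Theta(r\log m)$ and $(\log n)^\gamma\ge r^\gamma\ge\log^2m$. Consequently
$$(\log n)^{1-\gamma}=O(r/\log m)=o(\log k),\qquad t\log k=\Omega(r\log^2m)=\omega(\log n).$$
Also $k=\omega(\log n)$. So the queries are $k$-local, and every polynomial $R$ satisfies (1). The resulting algorithm runs in time $\mathrm{poly}(n)=2^{\mathrm{polylog}\,m}$. □

The same distribution also defeats approximate numerical queries, which [YBC13, Theorem 2.2] considers for pairs.

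**THEOREM 2.6.** *Assume Gap-ETH. For every $C$ there is $\gamma>0$ such that no algorithm running in time $n^C$ properly learns DNF with at most $n$ terms to error $1/4$ from $n^\gamma$-local numerical queries, if the answers may be off by an adversarial factor of $1\pm n^{-\gamma}$.*

PROOF. Use the parameters of Theorem 2.1(a), with $t$ large enough that $ct/\log t\ge C$, and put $\gamma=c/\log t$. In Lemma 2.5, take the target to be $T_1\vee\dots\vee T_Z$, and answer $Z$ wherever we previously answered 1.

By Lemma 2.3, the answers 0 are exact. A query with typical sources has a true count between $(1-1/k)Z$ and $Z$. So the answer $Z$ has relative error at most $2/k\le n^{-\gamma}$. The rest of the proof is unchanged. □

### 2.4 Hypotheses with a constant number of terms

Pairwise boolean queries suffice to learn 2-term DNF by 2-term DNF [YBC13, Corollary 4.4]. We show that each further term costs one more unit of arity.

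We use the following theorem of Guruswami and Lee [GL18]. For all constants $t,s\ge2$, it is NP-hard to distinguish between two kinds of $2t$-uniform hypergraphs:

- those with a $t$-coloring in which every edge contains every color;
- those in which every $s$-coloring leaves some edge monochromatic.

**THEOREM 2.7.** *Fix $t\ge2$. With boolean queries of arity $t$, one can efficiently learn $t$-term DNF by $t$-term DNF. With arity $t-1$, one cannot efficiently learn it by $s$-term DNF for any constant $s$, unless NP = RP.*

PROOF. If a set of examples has no common term, choose for each term a member that falsifies it. This gives a subset of size at most $t$ with no common term. So a query on $M$ examples can be simulated by $M^t$ queries of arity $t$. The first claim follows from [YBC13, Theorem 5.1], whose algorithm outputs at most $t$ terms.

For the second claim, take a hypergraph and use one variable for each vertex. Each vertex gives a positive example that is 0 only at that vertex. Each edge gives a negative example that is 0 exactly on that edge. Run the learner on the uniform distribution over these examples, with $\epsilon$ below the mass of one example. Answer 1 exactly to the queries that contain only positive examples. Accept if the output is a consistent $s$-term DNF.

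For a hypergraph of the first kind, let $T_i$ be the conjunction of the variables of color $i$. Every negative example falsifies all $t$ terms, and every positive example falsifies exactly one. So all labels and answers are correct, and we accept with probability at least $2/3$.

Conversely, given a consistent $s$-term DNF, color each vertex by a term that accepts its example. Suppose an edge is monochromatic, with term $C$. Since $C$ accepts two distinct positive examples, it has no negated literal. It also contains no variable of the edge. So it accepts the negative example of that edge, a contradiction. Hence we never accept a hypergraph of the second kind. □

## 3. LEARNING DNF WITH BOUNDED ARITY: POSITIVE RESULTS

Our learners draw $M$ examples and find a short consistent hypothesis. By Occam's razor [BEHW87], if the hypothesis has description length $S\cdot\mathrm{polylog}(M)$, then $M=\mathrm{poly}(S,1/\epsilon)$ examples suffice. Let $\mathcal N$ be the set of negative examples in the sample. We assume it is nonempty, since otherwise the constant 1 is consistent. Examples are counted with multiplicity.

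### 3.1 Methods

Call a set $Q$ of positive examples *$\eta$-pure* if some target term accepts at least $(1-\eta)|Q|$ of them. The following *nested neighborhood method* finds a large pure subset of a given set $P$ of positive examples.

Start with $Q_0=P$. At step $j$, draw $y_j$ uniformly from $Q_{j-1}$. Let $Q_j$ consist of those $y\in P$ for which $y_1,\dots,y_j,y$ share a term. Computing $Q_j$ takes $|P|$ queries of arity $j+1$.

**LEMMA 3.1.** *Let $0<\eta<1$ and $\ell=\lceil\ln(4t)/\eta\rceil$. With probability at least $1/2$, one of $Q_0,\dots,Q_{\ell-1}$ is $\eta$-pure and has size at least $|P|/(4t)$.*

PROOF. Let $\mathcal C_j$ be the set of target terms that accept $y_1,\dots,y_j$. Then $Q_j$ consists of the members of $P$ accepted by some term of $\mathcal C_j$. Since $y_j\in Q_{j-1}$, the set $\mathcal C_j$ is never empty.

Let $X_j=|\mathcal C_j|$ if none of $Q_0,\dots,Q_{j-1}$ is $\eta$-pure, and let $X_j=0$ otherwise. If $Q_{j-1}$ is not $\eta$-pure, each term accepts $y_j$ with probability less than $1-\eta$. So $\mathbb E[X_j]\le(1-\eta)\mathbb E[X_{j-1}]$. The probability that none of the $\ell$ sets is $\eta$-pure is therefore at most
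$$\mathbb E[X_\ell]\le te^{-\eta\ell}\le1/4.$$

Call a term *small* if it accepts fewer than $|P|/(4t)$ members of $P$. With probability at least $3/4$, no small term accepts $y_1$. In that case every $Q_j$ with $j\ge1$ contains all members of $P$ accepted by some term that is not small. A union bound completes the proof. □

An *$\eta$-separator* is a polynomial-time procedure that takes $Q$ and $\mathcal N$ as input. Whenever $Q$ is $\eta$-pure, it must return, with probability at least $1/2$, a classifier that rejects all of $\mathcal N$ and accepts at least half of $Q$.

**LEMMA 3.2.** *Let $\eta\ge1/\mathrm{poly}(n,M)$. Given an $\eta$-separator and boolean queries of arity $\lceil\ln(4t)/\eta\rceil$, we can find, in polynomial time and with high probability, a disjunction of $O(t\log M)$ of its outputs that is consistent with the sample.*

PROOF. Let $P$ be the set of positive examples not yet covered. Run the nested neighborhood method and apply the separator to each of $Q_0,\dots,Q_{\ell-1}$.

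With probability at least $1/4$, some output rejects $\mathcal N$ and accepts at least $|P|/(8t)$ members of $P$. We can check this directly, so we repeat until it happens, and then add that output to the disjunction. After $O(t\log M)$ additions, $P$ is empty. □

### 3.2 Positive Results

In Red-Blue Set Cover, we are given sets of red and blue elements. We must choose sets that cover all blue elements and as few red ones as possible. By [CMV23], this problem has a polynomial-time approximation with ratio $q^{1/3}\mathrm{polylog}(qM)$, where $q$ is the number of sets and $M$ bounds the number of elements.

**THEOREM 3.3.** *Under arbitrary distributions, $t$-term DNF can be efficiently learned by DNF with $O(t\log(nt/\epsilon))$ terms, using boolean queries of arity $n^{1/3}\mathrm{polylog}(nt/\epsilon)$. If every target term has at most $w$ literals, for a given $w$, then arity $O(w\log^2(nt/\epsilon))$ also suffices.*

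PROOF. Let the blue elements be $\mathcal N$ and the red elements be $Q$. Each of the $2n$ literals defines a set, consisting of the examples that falsify it. A feasible solution is then a conjunction that rejects $\mathcal N$. Its cost is the number of members of $Q$ that it rejects.

If $Q$ is $\eta$-pure, the optimum is at most $\eta|Q|$. So an $\alpha$-approximation is an $\eta$-separator for $\eta=1/(2\alpha)$. Lemma 3.2 and Occam's razor give the first claim.

For the second claim, put $\eta=1/(2w(1+\ln M))$. Keep only the literals falsified by at most $\eta|Q|$ members of $Q$. These include all literals of a term that witnesses purity. So greedy set cover rejects $\mathcal N$ using at most $w(1+\ln M)$ of the kept literals. Their conjunction rejects at most half of $Q$, and we again have an $\eta$-separator. □

The second claim shows that the wide terms used in Section 2 are necessary. The next observation, which we regard as folklore, shows that the exponent in Theorem 2.1(a) is optimal up to a factor of $O(\log t)$.

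**THEOREM 3.4.** *Without queries, $t$-term DNF can be learned by DNF in time $n^{O(t)}\mathrm{poly}(1/\epsilon)$.*

PROOF. For a set $B$ of at most $t-1$ literals, let $P_B$ be the set of uncovered positive examples that falsify every literal in $B$. Search for $B$ such that $P_B$ is nonempty and the most specific conjunction accepting $P_B$ rejects $\mathcal N$. Add this conjunction to the hypothesis, and repeat. Each $B$ is used at most once, so the hypothesis has at most $(2n+1)^{t-1}$ terms.

It remains to show that the search succeeds. Take an uncovered positive example $y$ whose set of satisfied terms is minimal under inclusion. Form $B$ by choosing one false literal from each term that rejects $y$. Then $y\in P_B$. By minimality, every member of $P_B$ satisfies exactly the same terms as $y$. So the most specific conjunction accepting $P_B$ implies a target term, and it rejects $\mathcal N$. □

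## 4. MORE POWERFUL HYPOTHESES

The distribution of Section 2 is easy for CNF hypotheses, since one clause for each $u\in U$ detects the negative examples. We now identify what it would take to extend the lower bound to all hypotheses.

**DEFINITION 4.1.** *Conjunctions are "learnable at noise $\eta(n)$" if there are a polynomial $q$ and a polynomial-time algorithm with the following property. The algorithm samples from distributions $D^+$ and $D^-$ on $\{0,1\}^n$. Suppose some conjunction accepts $D^+$ with probability at least $1-\eta(n)$ and never accepts $D^-$. Then, with probability at least $2/3$, the algorithm outputs a circuit $h$ whose advantage $\mathbb E_{D^+}[h]-\mathbb E_{D^-}[h]$ is at least $1/q(n)$.*

By [ABS10], conjunctions are learnable at noise $n^{-b}$ for every $b>1/3$.

**THEOREM 4.2.** *Allow arbitrary circuits as hypotheses, and let $0<a<1$ and $b>0$ be constants.*

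*(i) If conjunctions are learnable at noise $n^{-b}$, then $t$-term DNF is efficiently learnable with boolean queries of arity $O(n^b\log 2t)$.*

*(ii) If DNF with at most $n$ terms is efficiently learnable with boolean queries of arity $n^a$, and $b>a/(1-a)$, then conjunctions are learnable at noise $n^{-b}$.*

PROOF. (i) Put $\eta=n^{-b}$ and $\sigma=1/q(n)$. We build an $(\eta/2)$-separator by a standard boosting argument. Let $Q$ be $(\eta/2)$-pure.

Call a pair $(p,\nu)$ *admissible* if $p$ is a distribution on $Q$ with all weights at most $2/|Q|$, and $\nu$ is a distribution on $\mathcal N$. Every admissible pair satisfies the promise of Definition 4.1. By repeating the assumed algorithm and checking its output, we can find a circuit with advantage at least $\sigma$ against any given admissible pair.

The advantage is linear in $(p,\nu)$, and the admissible pairs form a polytope of diameter at most 2. Run online gradient descent [Zin03] on this polytope to minimize the advantage, responding to each iterate with such a circuit. Its average regret after $I$ rounds is $O(\sqrt{M/I})$. So after $O(M/\sigma^2)$ rounds, the average $H$ of the responses has advantage at least $\sigma/2$ against every admissible pair.

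Let $H'$ be the average of $O(\sigma^{-2}\log M)$ responses chosen at random. With high probability, $|H'-H|\le\sigma/8$ on the whole sample. Then $H'$ has positive advantage against every admissible pair.

Let $\theta$ be the maximum of $H'$ on $\mathcal N$. Fewer than half the members of $Q$ have $H'\le\theta$. Otherwise the uniform distribution on those members, paired with a point of $\mathcal N$ attaining $\theta$, would be admissible and give advantage at most 0.

So the classifier $[H'>\theta]$ rejects $\mathcal N$ and accepts at least half of $Q$. It has size $\mathrm{poly}(n)\,\mathrm{polylog}(M)$. Lemma 3.2 and Occam's razor complete the proof.

(ii) Let $T$ be the promised conjunction. Put $Z=\lceil n^b\rceil$ and $k=(nZ)^a$. Since $a(1+b)<b$, we have $Z/k=n^{\Omega(1)}$.

Form examples on $nZ$ variables by concatenating $Z$ independent draws. With equal probability, the draws all come from $D^+$ and the label is 1, or they all come from $D^-$ and the label is 0. Run the DNF learner with $\epsilon=1/4$. Answer 1 exactly to the queries whose examples all have label 1.

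Take as the target the disjunction of the $Z$ copies of $T$, one on each block. An example with label 0 falsifies every copy. An example with label 1 falsifies at least $j$ copies with probability at most
$$\binom Zj n^{-bj}\le 2^j/j!.$$
For $j=\lceil Z/k\rceil$ this is $n^{-\omega(1)}$. So with probability $1-o(1)$, every drawn example with label 1 falsifies fewer than $Z/k$ copies. Any $k$ of these examples then share a term, and all labels and answers are correct.

Thus, with probability $2/3-o(1)$, we obtain a circuit with advantage at least $1/3$ between $(D^+)^Z$ and $(D^-)^Z$. Choose $i\in[Z]$ uniformly. Fix the blocks before $i$ to draws from $D^+$, and the blocks after $i$ to draws from $D^-$. By telescoping, the resulting circuit on block $i$ has expected advantage at least $1/(3Z)$.

Its advantage is therefore at least $1/(6Z)$ with probability at least $1/(6Z)$. Repeating the procedure and testing on fresh samples yields a circuit with advantage at least $1/(12Z)$. □

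In particular, an efficient learner of arity $n^a$ with $a<1/4$, whatever its hypotheses, would tolerate polynomially more one-sided noise than the guarantees of [ABS10] and [CMV23] allow.

## 5. OPEN QUESTIONS

- What is the optimal arity exponent for efficient proper learning? Our upper bound is $1/3$. Under Gap-ETH, our lower bound is $\Omega(1/\log C)$ for learners running in time $n^C$.
- Does Theorem 2.1(a) hold with running time $n^{\Omega(t)}$, assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$? By Lemma 2.5, it would suffice to show that distinguishing value 1 from value $L^{-\Omega(1)}$ is NP-hard for projection games of size $L$.
- Is polynomial arity necessary for unrestricted hypotheses? By Theorem 4.2, this asks whether conjunctions are hard to learn at noise $n^{-b}$ for some $b>0$.

## 6. REFERENCES

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The Complexity of Properly Learning Simple Concept Classes. *Journal of Computer and System Sciences*, 74(1), 2008.

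[ABS10] P. Awasthi, A. Blum, and O. Sheffet. Improved Guarantees for Agnostic Learning of Disjunctions. In *COLT*, 2010.

[AFK13] P. Awasthi, V. Feldman, and V. Kanade. Learning Using Local Membership Queries. In *COLT*, 2013.

[BDS20] G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution Free Learning with Local Queries. In *ALT*, 2020. arXiv:1603.03714.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's Razor. *Information Processing Letters*, 24(6), 1987.

[CDKM00] R. Carr, S. Doddi, G. Konjevod, and M. Marathe. On the Red-Blue Set Cover Problem. In *SODA*, 2000.

[CMV23] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. In *APPROX*, 2023.

[Din07] I. Dinur. The PCP Theorem by Gap Amplification. *J. ACM*, 54(3), 2007.

[Din16] I. Dinur. Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover. ECCC TR16-128, 2016.

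[DKR25] I. Diakonikolas, D. Kane, and L. Ren. Faster Algorithms for Agnostically Learning Disjunctions and their Implications. arXiv:2504.15244, 2025.

[DV21] A. Daniely and G. Vardi. From Local Pseudorandom Generators to Hardness of Learning. In *COLT*, 2021.

[Fel09] V. Feldman. Hardness of Approximate Two-Level Logic Minimization and PAC Learning with Membership Queries. *Journal of Computer and System Sciences*, 75(1), 2009.

[GL18] V. Guruswami and E. Lee. Strong Inapproximability Results on Balanced Rainbow-Colorable Hypergraphs. *Combinatorica*, 38(3), 2018.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[KS08] S. Khot and R. Saket. Hardness of Minimizing and Learning DNF Expressions. In *FOCS*, 2008.

[MR17] P. Manurangsi and P. Raghavendra. A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs. In *ICALP*, 2017.

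[PV88] L. Pitt and L. Valiant. Computational Limitations on Learning from Examples. *J. ACM*, 35(4), 1988.

[Raz98] R. Raz. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3), 1998.

[YBC13] L. Yang, A. Blum, and J. Carbonell. Learnability of DNF with Representation-Specific Queries. In *ITCS*, 2013.

[Zin03] M. Zinkevich. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*, 2003.
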